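# Online Min Sum Clustering with Uniform Penalties Has Competitive Ratio Θ(α(n))

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the min-sum objective, an outlier that is admitted to a cluster is paid for again by every point that joins the cluster later. We determine how much this costs when decisions are made without knowledge of the future.

Points arrive one at a time. Each must be irrevocably added to an existing cluster, placed in a new cluster at a fixed opening cost, or rejected at a penalty. Every cluster also costs the sum of the pairwise distances of its points. The distances may be any metric or the square of any metric.

Our main result is that with uniform penalties, or with no rejection at all, the optimal competitive ratio on $n$ points is $\Theta(\alpha(n))$, where $\alpha$ is the inverse Ackermann function. The algorithm is deterministic, and the lower bound holds for randomized algorithms on the real line. Arbitrary penalties are strictly harder: the optimal randomized ratio is then between $\Omega(\log\log n/\log\log\log n)$ and $O((\log\log n)^2)$.

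**Keywords:** Min sum clustering; outliers; online algorithms; inverse Ackermann function

## 1 Introduction

### 1.1 Online clustering with penalties

For a set $S$ of points, let $w(S)$ be the sum of the weights $w(u,v)$ over its unordered pairs, and let $p(S)$ be the sum of the penalties $p_v$ of its points. The PENALIZED $k$-MIN-SUM PROBLEM ($k$PMS) of Hassin and Or [16] asks for clusters $S_1,\dots,S_k$ and a set $P$ of rejected points that minimize $\sum_i w(S_i)+p(P)$. The penalties limit the influence of a few distant points.

Whether a point is distant depends on the rest of the input. A point at distance $d$ from a cluster is harmless while the cluster has far fewer than $1/d$ members, and expensive afterwards. So when data arrive over time, an outlier may be recognizable only after it has been accepted.

We study this difficulty in the following problem, which we call ONLINE PMS. When a point arrives, its penalty and its weights to the earlier points are revealed. The algorithm adds it to a cluster, opens a new cluster for it, or rejects it. Decisions are final and clusters are never merged. The cost is
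$$\sum_{\text{clusters } C}\bigl(f+w(C)\bigr)+p(P).$$
As in online facility location, an opening cost $f>0$ replaces the bound on the number of clusters. We return to $k$PMS in Section 4.4. By scaling we take $f=1$. Penalties are *uniform* if they all equal some $p\in(0,\infty]$. The case $p=\infty$ forbids rejection.

Throughout, we assume that $\rho=\sqrt w$ satisfies the triangle inequality, and we allow coincident points. This covers both metric weights and squared Euclidean distances. Let opt be the offline optimum. An algorithm is *$c(n)$-competitive* if its expected cost is at most $c(n)\cdot\mathrm{opt}$ on every fixed sequence of at most $n$ points.

### 1.2 Related work

Offline, metric min-sum clustering has an approximation scheme for fixed $k$ [11, 17]. For general $k$ there is an $O(\log n)$-approximation [5]. There are constant factor approximations that use $O(k)$ clusters [4] or discard a small fraction of the points [2]. Hassin and Or [16] gave a 2-approximation for metric $k$PMS with fixed $k$, and a randomized approximation scheme for $k=1$ when the penalties have bounded ratio. We know of no earlier bound for ONLINE PMS.

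The closest online problem is FACILITY LOCATION, introduced by Meyerson [19]. There a center is fixed when a cluster opens, and Fotakis [13] proved that the competitive ratio is $\Theta(\log n/\log\log n)$. It becomes constant if clusters may be merged [12]. Irrevocable online clustering has also been studied for the sum of radii [14], for $k$-median [20], and for correlation clustering with metric weights [9]. The way an outlier limits the size of its cluster resembles bin packing with fragile objects [3, 6].

We use several known ideas. Describing a cluster by a center and a size goes back to the balanced $k$-median relaxation [4]. The random opening rule of Section 3 is Meyerson's [19]. Our heavy balls follow Mettu and Plaxton [18], and a related density scale for min-sum clustering appears in [8]. Our tree of balls and Lemma 4.4 are in the spirit of compressed net-trees [15]. Nested Ackermann partitions are familiar from union-find and range queries [21, 1]. Theorem 2.2 adapts the search adversary for online interval hitting [10].

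### 1.3 Our contribution

Our main result is a deterministic $O(\alpha(n))$-competitive algorithm for ONLINE PMS with uniform penalties (Theorem 4.7). It does not need to know $n$.

This ratio is optimal up to a constant factor. For every fixed uniform penalty, every randomized algorithm pays $\Omega(\alpha(n))$ on some sequence of points on the line with $\mathrm{opt}\le3$ (Theorem 2.1). In particular, no constant ratio is possible.

The assumption of uniform penalties cannot be dropped. With arbitrary penalties we prove a lower bound of $\Omega(\log\log n/\log\log\log n)$, again on the line (Theorem 2.2). We also give a randomized $O((\log\log n)^2)$-competitive algorithm (Theorem 3.1). The gap between these two bounds remains open.

Section 2 contains the lower bounds, Section 3 treats arbitrary penalties, and Section 4 treats uniform penalties. Logarithms are in base 2, and we have not optimized constants. As in [7], let
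$$A_0(x)=x+1,\qquad A_{t}(x)=A_{t-1}^{(x+1)}(x),\qquad \alpha(n)=\min\{t: A_t(1)\ge n\},$$
where the superscript denotes iteration. The value $A_t(x)$ is nondecreasing in $t$ and in $x$. Also $A_1(x)=2x+1$, $A_2(x)\ge3x^2$, and $A_t(1)\ge t$.

## 2 Lower bounds

In this section the points are real numbers and $w(u,v)=|u-v|$. Each sequence is built from the probabilities of the algorithm's actions, not from its random choices. It is therefore a fixed input.

**Theorem 2.1** *Fix a uniform penalty $p\in(0,\infty]$. For every randomized online algorithm and every sufficiently large $n$, there is a sequence of at most $n$ points with $\mathrm{opt}\le3$ on which the expected cost is $\Omega(\alpha(n))$.*

**Proof:** Define $H_0(B)=B$. Given $H_{i-1}$ and a positive integer $B$, put
$$b_1=B^2,\qquad b_{j+1}=H_{i-1}(2b_j)^2\quad(1\le j\le B^2),\qquad H_i(B)=b_{B^2+1}.$$
By induction $H_i(B)\ge B$, and the numbers $b_j$ increase.

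Let $T\ge\max\{1,1/p\}$ be an integer. There are $T$ phases, and each ends by *marking* one point. A phase begins in a state $(i,B)$, where $i$ phases remain, at most $B$ points have arrived, and every marked point is at least $2/B$. The initial state is $(T,2T)$.

The phase presents the points $1/b_j$ for $j=B^2,B^2-1,\dots,1$. It *succeeds*, and stops, at the first point that has probability at least $\frac12$ of entering a cluster with no marked point. A new cluster counts as such a cluster. If this never happens, the phase *fails*. In either case we mark the last point presented, say $1/b_j$, and move to the state $(i-1,2b_j)$. This state is valid because $2b_j\ge B+B^2$.

Rejecting a point of the phase, or placing it with a marked point, costs at least $1/B$. A failed phase therefore has expected cost at least $B^2/(2B)\ge T$. If all phases succeed, then each marked point is the first marked point of its cluster with probability at least $\frac12$. The expected number of clusters is then at least $T/2$.

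Let $m$ be the final number of points. By induction on $i$, we have $m\le H_i(B)$ for every state $(i,B)$ that occurs. Indeed, $m\le H_{i-1}(2b_j)=\sqrt{b_{j+1}}\le H_i(B)$. The same inequality shows that every unmarked point is at most $1/m^2$. The $T$ marked points are at most $1/(2T)^2$. Thus the marked points and the unmarked points form two clusters, each of weight at most $\frac12$, and $\mathrm{opt}\le3$.

It remains to bound $m$. If $H_{i-1}\le A_t$ with $t\ge2$, then $b_{j+1}\le A_t^{(3)}(b_j)$. Hence
$$H_i(B)\le A_t^{(3B^2)}(B^2)\le A_{t+1}(3B^2)\le A_{t+1}(A_{t+1}(B))\le A_{t+2}(B).$$
It follows that $m\le A_{2T+2}(2T)\le A_{2T+3}(1)$. For $T=\lfloor(\alpha(n)-4)/2\rfloor$ this is less than $n$. ∎

**Theorem 2.2** *With arbitrary penalties, every randomized online algorithm has competitive ratio $\Omega(\log\log n/\log\log\log n)$.*

**Proof:** Let $T\ge2$ be an integer, $M=T^2$, $K=T^6$, and $\Delta_i=(M+2)^i$. For integers $0\le l<r$, the *batch* $[l,r]$ consists of $K^l$ points at the coordinate $K^{-l-r}$. Their penalties are equal and sum to $1/T$.

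Start with $l=0$ and run phases $i=T,\dots,1$. Phase $i$ presents the batches $[l,l+j\Delta_i]$ for $j=M,\dots,1$. It succeeds, and stops, at the first batch of which at least half is accepted with probability at least $\frac12$. Otherwise it fails. In either case we mark the last batch presented, say $[l,r]$, and set $l:=r+1$.

Let $l^*$ be the final value of $l$. The phases after phase $i$ increase $l$ by at most $\sum_{h=1}^{i-1}(M+1)\Delta_h=\Delta_i-M-2$. So every unmarked batch $[l,r]$ satisfies $l\le l^*<r$.

There are at most $T^3$ batches. The unmarked points therefore number at most $T^3K^{l^*}$, and their coordinates sum to at most $T^3K^{-l^*-1}$. They form a cluster of weight at most 1. Rejecting the marked batches costs 1, so $\mathrm{opt}\le3$.

A failed phase has expected penalty at least $M/(4T)=T/4$. Suppose that all phases succeed, and let $Y$ count the marked batches that are at least half accepted. Then $E[Y]\ge T/2$.

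We claim that the algorithm pays at least $Y$. This is clear if it opens $Y$ clusters. Otherwise, each of these $Y$ batches has at least a $1/(2T)$ fraction of its points in a single cluster, and two batches share that cluster. Call them $[l,r]$ and $[l',r']$, with $l'>r$. The weight between them is at least
$$\frac{K^{l+l'}}{4T^2}\cdot\frac{K^{-l-r}}2\ge\frac K{8T^2}\ge T\ge Y.$$

The ratio is thus at least $T/12$. There are at most $T^3K^{\Delta_{T+1}}$ points, and the double logarithm of this number is $O(T\log T)$. ∎

## 3 An $O((\log\log n)^2)$-competitive algorithm for arbitrary penalties

We first introduce notation that is also used in Section 4. Since $w(u,v)\le2w(u,z)+2w(v,z)$, every nonempty set $C$ and every point $z$ satisfy
$$w(C)\le2(|C|-1)\sum_{v\in C}w(v,z).\tag{1}$$

A *site* is a pair $(c,r)$, where $c$ is a point and $0<r\le1$. Its *price* for a point $v$ is $r+w(v,c)/r$. The points sent to a site are packed, in order of arrival, into clusters of $\lceil1/r\rceil$ points. By (1), these clusters cost at most 1 plus twice the sum of the prices.

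Fix an optimal solution. For each of its clusters $S$, choose $c_S\in S$ with $\sum_{v\in S}w(v,c_S)\le2w(S)/|S|$. Let $r_S$ be the power of 2 in $[1/|S|,2/|S|)$. Define
$$h_v=r_S+w(v,c_S)/r_S\quad\text{for }v\in S,$$
and $h_v=p_v$ if the optimal solution rejects $v$. Then
$$\sum_vh_v\le2\,\mathrm{opt},\qquad\text{and}\qquad h_v\ge\max\{r_S,\rho(v,c_S)\}\ \text{ for }v\in S.\tag{2}$$

Algorithm RS (random sites) is given in Figure 1.

> **RS**
> **input** An upper bound $N\ge4$ on the number of points.
> **begin**
> $T:=\lceil\log\log N\rceil$.
> **for** each arriving point $v$
> 1. $\beta_v:=$ the minimum of $1$, $p_v$, and the prices of the open sites for $v$.
> 2. According to which term attains the minimum, put $v$ in a cluster of its own, reject it, or send it to that site.
> 3. With probability $\beta_v/T$, open all the sites $(v,\beta_v2^{-2^q})$ for $q=1,\dots,T$.
>
> **end** RS

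Figure 1: Algorithm RS

**Theorem 3.1** *ONLINE PMS with arbitrary penalties has a randomized $O((\log\log n)^2)$-competitive algorithm.*

**Proof:** The expected cost of RS is at most $3\sum_vE[\beta_v]$. Call $v$ *expensive* if $\beta_v>2^{16}h_v$. By (2), the other points contribute $O(\mathrm{opt})$. An expensive point $v$ belongs to an optimal cluster $S$, and $\lambda_v=\log(\beta_v/r_S)$ lies in $(16,\log N]$.

Suppose that such a point $v$ opens its sites. Choose $q$ with $\lambda_v/4<2^q\le\lambda_v/2$, and put $r=\beta_v2^{-2^q}$. The site $(v,r)$ is now open. Moreover $r\ge r_S$ and $r^2\ge\beta_vr_S\ge w(v,c_S)$. Every later point $u\in S$ therefore has
$$\beta_u\le r+\frac{2w(v,c_S)+2w(u,c_S)}r\le3r+2h_u.$$
If $u$ is expensive, then $\beta_u\le4r$, and so $\lambda_u\le2+\frac34\lambda_v\le\frac78\lambda_v$.

Hence only $O(T)$ expensive points of $S$ open sites. The expected number that do so equals the expected sum of $\beta_v/T$ over the expensive points of $S$. These points therefore contribute $O(T^2)$. There are at most opt optimal clusters, so RS costs $O(T^2)\,\mathrm{opt}$.

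If $n$ is unknown, run fresh copies of RS on consecutive parts of the input, where part $i=0,1,\dots$ has $N=2^{2^{2^i}}$ points. The optimum of each part is at most opt, and the bounds $O(4^i)$ sum to $O((\log\log n)^2)$. ∎

## 4 An $O(\alpha(n))$-competitive algorithm for uniform penalties

Here all penalties equal $p$. Until the proof of Theorem 4.7 we assume a known bound $N\ge3$ on the number of points, and we write $\alpha=\alpha(N)$.

The algorithm has three layers. Algorithm SC handles points whose distances from one common center are known, and it is the only source of the factor $\alpha$. Algorithm MC handles points that converge to an unknown center. Algorithm TC divides a general input into streams of these two kinds. All three are measured against the following quantity.

**Definition 4.1** *A* scale *is an integer power of 2. For a finite nonempty set $R$ of scales, and for nonnegative numbers $x,x_1,\dots,x_m$, let*
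$$\varphi_R(x)=\min_{r\in R}\max\{r,x^2/r\},\qquad \Lambda(x_1,\dots,x_m)=\min_R\Bigl(|R|+\sum_{i}\varphi_R(x_i)\Bigr).$$

The function $\varphi_R$ is nondecreasing, and
$$\varphi_R(x)\ge x,\qquad \varphi_R(cx)\le c^2\varphi_R(x)\ \text{ for }c\ge1.\tag{3}$$

### 4.1 A known center

Algorithm SC (star clustering) receives at most $N$ *items* $x_i\in[0,1]$ online and partitions them. The *star cost* of a cluster $C$ is $1+|C|\sum_{i\in C}x_i^2$.

All items with $x_i\le1/N$ go to one cluster, whose star cost is at most 2. Every other item is rounded up to a power $2^{-j}$, which multiplies $\Lambda$ by at most 4. We call $j\in[0,\log N]$ its *level*. For an integer $y$ let
$$g(j,y)=\max\{2^{-y},2^{y-2j}\}=2^{|j-y|-j},$$
and let $g(j,\infty)=\infty$. The *load* of a set of items at $y$ is the sum of $g(j,y)$ over its items. A cluster with load at most $\lambda$ at some $y$ has star cost at most $1+\lambda^2$, because both $|C|2^{-y}$ and $2^y\sum_{i\in C}x_i^2$ are at most $\lambda$.

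The algorithm maintains a partition of the nonnegative integers into intervals, starting with the single interval $[0,\infty]$. An interval $[a,b]$ begins a *life* with no clusters and an empty *record* $X$. The record collects the items with level in $[a,b]$ that arrive during this life. For a subinterval $[a',b']$ define the *demand*
$$D(a',b')=\sum_{\text{items of }X\text{ with }a'\le j\le b'}\min\{g(j,a'),g(j,b')\}.$$

An item is on the left *side* if $j-a\le b-j$, and on the right side otherwise. Its *position* is $c=\min\{j-a,b-j\}$. Its *amount* is $\mu=2^{c-j}=\min\{g(j,a),g(j,b)\}$. *Offset* $s$ means level $a+s$ for the left side and level $b-s$ for the right side. The load of the item at offset $s$ is
$$\mu2^{-s}\ \text{ if }s\le c,\qquad \mu2^{s-2c}\ \text{ if }s\ge c.\tag{4}$$

The following notions apply to each side separately.

- The *$t$-classes* are the sets of positions $[\beta,A_t(\beta))$, for $\beta=0,A_t(0),A_t(A_t(0)),\dots$. The 0-classes are single positions. For $t\ge1$, the $t$-class that starts at $\beta$ is a union of $\beta+1$ $(t-1)$-classes.
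- A class is *full* if the items of $X$ in it have total amount greater than 1.
- A class that starts at $\beta$ is *old* if the items of $X$ on its whole side have total amount greater than $2^\beta$.
- The *tier* of an item is the least $t\le\alpha$ such that its $t$-class is full just after the item is recorded. If there is no such $t$, the tier is $\infty$.

The rules are given in Figure 2. Clusters are opened when they are first needed.

> **SC**
> **begin**
> **for** each arriving item, add it to the record $X$ of its interval $[a,b]$, and apply the first rule that fits.
> 1. If $\sum_X2^{-j}\ge1$, put the item in a cluster of its own. Begin a new life of $[a,b]$.
> 2. If $D(a,y)\ge1$ and $D(y+1,b)\ge1$ for some $a\le y<b$, put the item in a cluster of its own. Replace $[a,b]$ by $[a,y]$ and $[y+1,b]$, and begin a life of each.
> 3. If its tier is 0, put it in the single tier-0 cluster of this life.
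> 4. If its tier is $\infty$, put it in the tier-$\infty$ cluster of its side.
> 5. If its tier is $t$ and its $t$-class is old, put it in the *private* cluster of that $t$-class.
> 6. If its tier is $t$, put it in the *shared* tier-$t$ cluster of its side. Before doing so, replace that cluster by a new one if it contains an item whose $t$-class is old.
>
> **end** SC

Figure 2: Algorithm SC

**Lemma 4.2** *The total star cost of SC is $O(\alpha)\,\Lambda(x_1,\dots,x_m)$.*

**Proof:** We first count the lives. Let $R$ attain $\Lambda$ for the rounded items, and identify the scale $2^{-y}$ with the integer $y$. If a life ends by Rule 1, then $\sum_X\varphi_R(2^{-j})\ge1$ by (3). The same holds if it ends by Rule 2 and one of the two new intervals contains no member of $R$, because $g(j,y)$ increases with $|j-y|$. Records of different lives are disjoint. Fewer than $|R|$ splits leave a member of $R$ in both new intervals. So at most $\Lambda$ lives end, and there are at most $1+2\Lambda$ lives.

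It suffices to show that each life uses $O(\alpha)$ clusters, each with load at most 5 at some level. The item that ends a life forms one such cluster. Let $X$ be the record without that item, so that neither Rule 1 nor Rule 2 applies to $X$.

*Tier 0.* Let $y\ge a$ be the least level such that $D(a,y)\ge1$ or no item of $X$ has level greater than $y$. Then $D(a,y-1)<1$ and $D(y+1,b)<1$.

Consider a level $j$ that contains a tier-0 item, and let $n_j$ be its number of items. Both $n_jg(j,a)$ and $n_jg(j,b)$ exceed 1. If $j<y$, the contribution of this level to $D(a,y-1)$ must therefore be $n_jg(j,y-1)=n_jg(j,y)/2$. So the tier-0 items below $y$ have load less than 2 at $y$. The same holds for those above $y$. The items at level $y$ have load less than 1, as Rule 1 does not apply. The total is less than 5.

*Tier $\infty$.* By the definition of tiers,
$$\text{the items of tier greater than }t\text{ in any one }t\text{-class have total amount at most }1.\tag{5}$$
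All levels and all finite endpoints are at most $\log N$, so all positions are less than $N\le A_\alpha(1)$. They lie in the two $\alpha$-classes $\{0\}$ and $[1,A_\alpha(1))$. By (5), each tier-$\infty$ cluster has load at most 2 at offset 0.

*Tier $t$, for $1\le t\le\alpha$.* Fix a side. By (5), the private cluster of a $t$-class that starts at $\beta$ has amount at most $\beta+1$. Its load at offset $\beta$ is at most $(\beta+1)2^{-\beta}\le1$.

For a shared cluster, let $\beta$ be the least start of a $t$-class represented in it. This class was not old when the cluster received its last item. So the amount of the cluster is at most $2^\beta$, and its load at offset $\beta$ is at most 1.

We claim that at most three $t$-classes are both full and old. Suppose that there are four, starting at $\beta_1<\beta_2<\beta_3<\beta_4$, and let $e=A_t(\beta_1)$. Then $\beta_2\ge e$, $\beta_3\ge2e+1$ and $\beta_4\ge2e+2$. The total amount on this side thus exceeds $2^{2e+2}$. The items at positions at most $2e$ have amount less than $2^{2e}$, since $\sum_X2^{-j}<1$. So the items at positions at least $2e+1$ have amount greater than $3\cdot2^{2e}$.

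Now split the interval between offsets $2e$ and $2e+1$. By (4), each item of the first class contributes its whole amount to the demand of the part that contains offset 0. That demand exceeds 1, because the class is full. Each item of this side at position at least $2e+1$ contributes $\mu2^{-2e-1}$ to the demand of the other part, since its load at the far end is at least $\mu$. That demand also exceeds 1. So Rule 2 applies to $X$, a contradiction.

Each private cluster belongs to a distinct full and old class. Each replacement of the shared cluster is also caused by a distinct full and old class. Hence tier $t$ uses at most three private and four shared clusters on each side. ∎

### 4.2 An unknown center

Let $\gamma=192$. A sequence of points $u_1,u_2,\dots$ *converges* to a point $z$ if $\rho(u_t,z)\le\gamma/t$ for all $t$. Algorithm MC (moving center), given in Figure 3, clusters such a sequence without knowing $z$. *Block* $i$ consists of the points $u_t$ with $2^i\le t<2^{i+1}$. Consecutive blocks are grouped into *epochs*.

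> **MC**
> **begin**
> Put $u_1$ in a cluster of its own.
> **for** $i=1,2,\dots$, when block $i$ begins
> 1. $z_i:=$ a point of block $i-1$ that is the center of a smallest $\rho$-ball containing more than half of block $i-1$.
> 2. Let $a$ be the first block of the current epoch. If $i=1$, or if $2^i\sum_{h=a}^i2^hw(z_h,z_i)>1$, begin a new epoch with a fresh copy of SC.
> 3. For each $u_t$ in block $i$, give the item $y_t=\rho(u_t,z_i)/(3\gamma)$ to the current copy of SC, and cluster $u_t$ as that copy decides.
>
> **end** MC

Figure 3: Algorithm MC

**Lemma 4.3** *If $u_1,\dots,u_m$ converges to $z$, and $x_t=\rho(u_t,z)$, then MC costs $O(\alpha)\,\Lambda(x_1,\dots,x_m)$.*

**Proof:** Let $R$ attain $\Lambda=\Lambda(x_1,\dots,x_m)$. Write $\varphi=\varphi_R$ and $e_i=\rho(z_i,z)$. Since $e_i\le2\gamma/2^i$, every $u_t$ in block $i$ satisfies
$$y_t\le2^{-i}\quad\text{and}\quad y_t\le\max\{x_t,e_i\}.\tag{6}$$

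Let $\nu$ be the least radius of a ball around $z$ that contains more than half of block $i-1$. The ball chosen in Step 1 has radius at most $2\nu$. The two balls share a point, so $e_i\le3\nu$. At least half of block $i-1$ has $x_t\ge\nu$. By (3), $2^i\varphi(e_i)$ is at most 36 times the sum of $\varphi(x_t)$ over block $i-1$. Hence
$$\sum_i2^i\varphi(e_i)\le36\Lambda.\tag{7}$$

We next count the epochs. Let consecutive epochs begin at blocks $a$ and $a'$. We claim that $R$ meets the open interval $(2^{-a'},2^{-a})$, or else
$$\sigma:=\sum_{h=a}^{a'}2^h\varphi(e_h)\ge\tfrac16.$$
Suppose that neither holds. For $a\le h\le a'$, the scale that attains $\varphi(e_h)$ is less than $2^{-a}$, since otherwise $2^h\varphi(e_h)\ge1$. It is therefore at most $2^{-a'}$, which gives $2^{a'}e_h^2\le\varphi(e_h)$. Thus
$$2^{a'}\sum_{h=a}^{a'}2^hw(z_h,z_{a'})\le2\sum_{h=a}^{a'}2^h\bigl(\varphi(e_h)+\varphi(e_{a'})\bigr)\le6\sigma<1.$$
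This contradicts Step 2. The open intervals are disjoint, and each block occurs in at most two sums $\sigma$. By (7), there are $O(\Lambda)$ epochs.

Consider an epoch with blocks $a,\dots,b$. It has fewer than $2^{b+1}$ items. Serve them by $2^{-a}$, $2^{-b}$, and the members of $R$ between these two scales. Replacing a larger scale by $2^{-a}$ costs nothing, since $y_t\le2^{-a}$. Replacing a smaller scale by $2^{-b}$ costs at most $2^{-b}$ per item. So the value of $\Lambda$ for the items of the epoch is at most
$$4+|R\cap(2^{-b},2^{-a})|+\sum_{t\text{ in the epoch}}\varphi(y_t).$$
By (6) and (7), these bounds sum to $O(\Lambda)$. Lemma 4.2 then bounds the total star cost by $O(\alpha)\Lambda$.

Finally, apply (1) to the clusters of the epoch, with center $z_b$. For $u_t$ in block $i$ we have $w(u_t,z_b)\le18\gamma^2y_t^2+2w(z_i,z_b)$. The first term contributes a constant times the star cost. By Step 2, the second contributes at most $4\cdot2^{b+1}\sum_{i=a}^b2^iw(z_i,z_b)\le8$ over the whole epoch. ∎

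### 4.3 General inputs

In this subsection distances, balls and diameters refer to $\rho$, and balls are closed. Let $r_j=2^{-j}$, and let $j_0\ge0$ be the least integer with $r_{j_0}\le p$. An arriving point $v$ is *$j$-heavy* if the ball of radius $r_j$ around it contains at least $2^j$ of the points seen so far, including $v$. A $j$-heavy point is also $(j-1)$-heavy.

Algorithm TC (tree clustering), given in Figure 4, grows a forest of *nodes* $(c,j)$ with center $c$ and level $j\ge j_0$. The forest is divided into *paths*. The first child of a node continues the path of its parent, and every other node starts a new path. Each path has its own copies of SC and MC.

> **TC**
> **begin**
> **for** each arriving point $v$
> 1. For $j=j_0,j_0+1,\dots$, while $v$ is $j$-heavy: if no node of level $j$ is within $8r_j$ of $v$, create the node $(v,j)$. If $j>j_0$, its parent is any node of level $j-1$ within $8r_{j-1}$ of $v$.
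> 2. *Attach* $v$ to a node $(c,j)$ with $\rho(v,c)\le8r_j$ and $j$ as large as possible. If there is no such node, reject $v$ and go to the next point.
> 3. If this node has no child and fewer than $2^{j+2}$ earlier points attached to it, call $v$ *inner* and give it to the copy of MC of the node's path.
> 4. Otherwise call $v$ *outer*, give the item $r_j$ to the copy of SC of that path, and cluster $v$ as that copy decides.
>
> **end** TC

Figure 4: Algorithm TC

We will use three facts.

**(F1)** Nodes of level $j$ are more than $8r_j$ apart. A child of $(c,j)$ is within $8r_j$ of $c$, and every descendant is within $16r_j$.

**(F2)** A set of diameter at most $r_{j+1}$ contains fewer than $2^{j+1}$ points attached at level $j$. Otherwise the last of them would be $(j+1)$-heavy and would be attached at a larger level. Likewise, a set of diameter at most $r_{j_0}$ contains fewer than $2^{j_0}$ points rejected by TC.

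**(F3)** For a path $Q$, let $z_Q$ be the center of its last node at the end of the input. A point attached to $Q$ at level $j$ is within $24r_j$ of $z_Q$. The inner points of $Q$ arrive in nondecreasing order of level, so if the $t$-th has level $j$ then $t<2^{j+3}$. Hence the inner points converge to $z_Q$.

For a point $v$ attached to $Q$ at level $j$, define $x_v=\rho(v,z_Q)$ if $v$ is inner, and $x_v=r_j$ if $v$ is outer. In both cases $x_v\le24r_j$. Our goal is to show that the values of $\Lambda$ for all the paths sum to $O(\mathrm{opt})$.

**Lemma 4.4** *Let $Z$ be a finite set of points. For each $j$, let $Y_j\subseteq Z$ have pairwise distances greater than $r_j/32$. Suppose that every point of $Y_j$ has a* partner *in $Z$ at a distance in $(r_j/32,\,80r_j]$. Then $\sum_j|Y_j|\le28|Z|$.*

**Proof:** Let $\pi(r)$ be the largest size of a subset of $Z$ with pairwise distances greater than $r$, and let $W$ attain $\pi(256r_j)$. Call a point of $Y_j$ *near* if it is within $r_j/64$ of $W$.

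Adding to $W$ all the points of $Y_j$ that are not near keeps the pairwise distances greater than $r_j/64$. The same is true if we instead add one partner of each near point. Indeed, distinct near points are near distinct members of $W$, and the distance from each partner to the corresponding member lies in $(r_j/64,\,81r_j]$. Therefore $|Y_j|\le2\bigl(\pi(r_{j+6})-\pi(r_{j-8})\bigr)$, and the sum telescopes. ∎

We apply the lemma to the following set $Z$. Start with the optimal centers $c_S$. Scan the nodes $(c,j)$ in order of decreasing level, and add $c$ whenever the current set has no point within $2r_j$ of $c$.

The balls of radius $r_j$ around the added centers are disjoint. Each contains at least $2^j$ input points, all at distance more than $r_j$ from every $c_S$. By (2) and $p\ge r_j$, each of these points has $h_v\ge r_j$. So at most $2\,\mathrm{opt}$ centers are added, and
$$|Z|\le3\,\mathrm{opt}.\tag{8}$$

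Every node $(c,j)$ now has an *anchor*, a point of $Z$ within $2r_j$ of $c$. Anchors of distinct nodes of level $j$ are more than $4r_j$ apart. Let $Z(c,j)$ be the set of points of $Z$ within $40r_j$ of $c$. We call the node

- *wide* if $Z(c,j)$ has diameter greater than $r_j/16$;
- *crowded* if it is not wide and more than $2^{j+2}$ points are attached to it;
- *regular* otherwise.

**Lemma 4.5** *The numbers of wide nodes, crowded nodes and paths are $O(\mathrm{opt})$. So is the sum of $r_j$ over all points attached to wide or crowded nodes $(c,j)$.*

**Proof:** If $(c,j)$ is wide, then every point of $Z(c,j)$ has a partner in the sense of Lemma 4.4. Applying that lemma to the anchors shows that there are $O(|Z|)$ wide nodes.

There are at most $|Z|$ roots. Any other node $(c,j)$ that starts a path has a sibling within $32r_j$. Their two anchors lie in $Z(c,j)$, so the node is wide. This bounds the number of paths.

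Call a point $v$ attached to $(c,j)$ *cheap* if $h_v<r_j/16$. By (2), the sum of $r_j$ over the points that are not cheap is $O(\mathrm{opt})$. A cheap point belongs to an optimal cluster $S$, it is within $r_j/16$ of $c_S$, and $c_S\in Z(c,j)$.

The cheap points of a crowded node have diameter at most $3r_j/16$. By (F2) there are fewer than $2^{j+1}$ of them. So the points that are not cheap form a majority at this node, and their values $h_v$ sum to at least $\frac18$. This proves both claims about crowded nodes.

Finally, consider the cheap points of all wide nodes of level $j$. Let $Y_j$ be a maximal subset of their optimal centers with pairwise distances greater than $r_j/32$. Each of these cheap points is within $r_j/4$ of $Y_j$. By (F2) there are at most $2^{j+1}|Y_j|$ of them, so they contribute at most $2|Y_j|$ to the sum. Lemma 4.4 and (8) complete the proof. ∎

**Lemma 4.6** $\ \sum_Q\Lambda(x_v: v\text{ attached to }Q)=O(\mathrm{opt})$.

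**Proof:** A *run* is a maximal sequence of consecutive regular nodes on a path. By Lemma 4.5 there are $O(\mathrm{opt})$ runs. Let $R_Q$ contain the scale $r_j$ for each node $(c,j)$ of $Q$ such that

- the node is not regular, or is the first or last node of a run; or
- the node is regular, and some optimal cluster $S$ has $r_S=r_j$ and $c_S\in Z(c,j)$.

In the second case $c_S$ is within $3r_j$ of $c$, so by (F1) each $S$ accounts for at most one node. Hence $\sum_Q|R_Q|=O(\mathrm{opt})$.

Write $\varphi=\varphi_{R_Q}$. A point attached to a wide or crowded node has $\varphi(x_v)\le576r_j$. By Lemma 4.5 these points contribute $O(\mathrm{opt})$.

Now consider a run $(c_a,a),\dots,(c_b,b)$. By (F1), $Z(c_{j+1},j+1)\subseteq Z(c_j,j)$. The reverse inclusion also holds, because $Z(c_j,j)$ contains the anchor of $(c_{j+1},j+1)$ and has diameter at most $r_j/16$. So these sets all equal one set $Z_0$. Each point of $Z_0$ is within $3r_j$ of $c_j$ for $a\le j\le b$, and hence within $19r_b$ of $z_Q$.

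Let $v$ be attached to the node $(c_j,j)$ of the run. There are two cases.

*Case 1: $h_v\ge r_a$.* The scale $r_a$ gives $\varphi(x_v)\le576r_a\le576h_v$.

*Case 2: $h_v<r_a$.* Since $p\ge r_a$, the point $v$ belongs to an optimal cluster $S$. By (2), $r_S<r_a$ and $\rho(v,c_S)<r_a$. Since $\rho(v,c_a)\le24r_a$, we have $c_S\in Z_0$. We claim that
$$x_v\le\rho(v,c_S)+19r_b.\tag{9}$$
If $v$ is inner, this is the triangle inequality. If $v$ is outer and $j=b$, then $x_v=r_b$. Suppose that $v$ is outer and $j<b$. The node is not crowded, so its first child $(c_{j+1},j+1)$ existed when $v$ was attached. By Step 2, $\rho(v,c_{j+1})>8r_{j+1}$. Hence $\rho(v,c_S)>5r_{j+1}>x_v$, which proves (9).

The scale $r=\max\{r_S,r_b\}$ belongs to $R_Q$. By (9),
$$\varphi(x_v)\le r+\frac{2w(v,c_S)+722r_b^2}{r}\le2h_v+723r_b.$$

Fewer than $2^{b+3}$ points are attached to the run, so the terms $723r_b$ sum to $O(1)$ per run. The lemma now follows from (2). ∎

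**Theorem 4.7** *If $\sqrt w$ satisfies the triangle inequality and the penalties are uniform, then ONLINE PMS has a deterministic $O(\alpha(n))$-competitive algorithm. The algorithm does not know $n$, and the implied constant is absolute.*

**Proof:** We first bound the penalties paid by TC. If $p\ge1$, then $j_0=0$, every point is 0-heavy, and nothing is rejected. Otherwise $p<2r_{j_0}$. A rejected point has $h_v\ge p/4$, unless it belongs to an optimal cluster $S$ and lies within $r_{j_0}/2$ of $c_S$. By (F2), each $S$ has fewer than $2^{j_0}$ such exceptions, and their total penalty is less than 2. So the penalties sum to $O(\mathrm{opt})$.

By (1) and (F3), the clusters of outer points cost at most a constant times their star cost, which Lemma 4.2 bounds. By (F3), Lemma 4.3 applies to the inner points of each path. Lemma 4.6 then shows that TC costs $O(\alpha(N))\,\mathrm{opt}$.

If $n$ is unknown, run fresh copies of TC on consecutive parts of the input, where part $i=0,1,\dots$ has $N=A_{2^i}(1)$ points. Part $i$ costs $O(2^i)\,\mathrm{opt}$. For $i\ge1$ it is reached only if $\alpha(n)>2^{i-1}$. The total is therefore $O(\alpha(n))\,\mathrm{opt}$. ∎

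Together, Theorems 2.1 and 4.7 show that the optimal ratio for every fixed uniform penalty is $\Theta(\alpha(n))$, for both deterministic and randomized algorithms.

**Remark 4.8** Suppose that all penalties lie in a known range $[p,\kappa p]$. Running the algorithm with the uniform penalty $p$ gives the ratio $O(\kappa\,\alpha(n))$. The ratio is thus still $\Theta(\alpha(n))$ for penalties of bounded ratio, the setting of the approximation scheme in [16].

### 4.4 A bound on the number of clusters

**Corollary 4.9** *Assume uniform penalties. Given $k$ and a number $B>0$ that is at least the optimal value of $k$PMS on the whole input, a deterministic online algorithm can use $O(k\,\alpha(n))$ clusters and pay $O(B\,\alpha(n))$ in weights and penalties. For any fixed uniform penalty, and already for $k=2$ on the line, no randomized online algorithm reduces both factors to $o(\alpha(n))$.*

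**Proof:** With the opening cost $f=B/k$, the optimum of ONLINE PMS is at most $2B$. Theorem 4.7 gives both upper bounds. The sequences of Theorem 2.1 have a partition into two clusters of total weight at most 1, which gives the lower bound with $B=1$. ∎
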